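# The Worst Case of Euclidean Freeze-Tag Is Not on the Boundary in Almost All Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Freeze-Tag Problem (FTP), one awake robot at the center of the unit ball must wake $n$ asleep robots in the ball, and every woken robot can help. Alipour, Baghestani, Mirzaei and Sahraei (AAMAS'25), working in dimensions two and three, conjectured that the largest makespan for $n$ robots is attained with all of them on the boundary.

We prove that this statement is false for the Euclidean ball in almost all dimensions. For all but $O(D/\log D)$ of the dimensions $d\le D$, and for every $n$ that is sufficiently large in terms of $d$, some instance with $n$ robots in the ball takes strictly longer than every instance with $n$ robots on the sphere. The instances are built by cutting thin slices out of a hard instance in the next dimension. The proof does not name a particular dimension, and it leaves $d=2$ and $d=3$ open.

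## 1 Introduction

FTP is due to Arkin et al. [3]. An instance is a finite multiset of asleep robots in the unit ball of $\mathbb R^d$, with one awake robot at the origin. Awake robots move at unit speed and wake the robots they visit. A schedule is described by a *wake-up tree*, in which the origin has one child and every other node has at most two. The *makespan* of an instance is the least weighted depth of such a tree. We use the $l_2$ norm throughout and write it as $|\cdot|$.

Most work on the worst-case makespan concerns upper bounds. In $(\mathbb R^2,l_2)$, the bound $7.07$ of Bonichon et al. [4] was lowered to $5.4162$ [2], $4.63$ [6] and $4.31$ [1], while four robots can force $1+2\sqrt2$ [4]. For large $n$, the planar worst case is $3+O(1/\sqrt n)$ [4]. In $(\mathbb R^3,l_2)$, the bound $22.52$ of [2] was lowered to $12.76$ in [1]. A recent overview appears in [5].

Robots on the boundary are easier to analyze. Alipour et al. [2] obtained $12.37$ for the sphere in $\mathbb R^3$ by mapping a hemisphere to a disk. They motivated this case by the conjecture that, for each $n$, boundary instances are the worst ones. They state the conjecture formally for the $l_2$-disk, mention it for the unit ball of a general norm, and support it by experiments in $\mathbb R^2$ and $\mathbb R^3$. Wherever it holds, a bound for the sphere is automatically a bound for the ball.

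Let $\gamma_n(d)$ be the largest makespan of $n$ robots in the unit ball of $\mathbb R^d$, and let $\beta_n(d)$ be the largest makespan of $n$ robots on its boundary $\mathbb S^{d-1}$. The *boundary conjecture in dimension $d$* is the statement that $\gamma_n(d)=\beta_n(d)$ for all $n$. The makespan is continuous in the positions, so forbidding robots to share a position changes neither supremum. We know of no published proof or disproof of this statement in any dimension $d\ge2$.

## 2 Our Results

Our main result shows that the reduction from the ball to the sphere fails in almost every dimension, and there for all but finitely many $n$.

**Theorem 1.** *Fix $0<\alpha<1/2$. All but $O_\alpha(D/\log D)$ of the dimensions $d\le D$ have the following property. For every $n$ that is sufficiently large in terms of $d$,*
$$\gamma_n(d)-3\ \ge\ \Big(1+\frac{2\alpha\ln d}{3d}\Big)\big(\beta_n(d)-3\big)\ >\ 0,$$
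*and $\gamma_{n'}(d)>\beta_n(d)$ whenever $n\le n'\le d^\alpha n$.*

The proof is in Section 6. The theorem concerns the worst case for a given number of robots, as the conjecture does. It does not compare $\sup_n\gamma_n(d)$ with $\sup_n\beta_n(d)$.

Large swarms are quick to wake, so we measure hardness by how many robots a slow instance can contain. Let
$$N_d(\varepsilon)=\sup\{n:\ \beta_n(d)>3+\varepsilon\}.$$
Our construction lowers the dimension by one. It keeps $\sqrt d$ times more robots when it may use the interior.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all large $d$, all $\varepsilon>0$ that are small in terms of $d$, and all integers $n\ge\varepsilon^{-d}$.*

*(a) If $n\le c\,d^{-1/2}\varepsilon^{3/2}N_{d+1}(\varepsilon)$, then $\gamma_n(d)>3+(1-C/d)\varepsilon$.*

*(b) If $n\le c\,d^{-1}\varepsilon^{3/2}N_{d+1}(\varepsilon)$, then $\beta_n(d)>3+(1-C/d)\varepsilon$.*

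This theorem is proved in Section 5.

Theorem 1 follows without finding the worst instance in any dimension. For small $\varepsilon$, the quantity $N_d(\varepsilon)$ is a power of $\varepsilon$ times a coefficient that depends on $d$. If the conjecture holds in dimension $d$, then by (a) this coefficient grows by a factor of only $O(\sqrt d)$ from $d$ to $d+1$. A simple example shows that it grows by a factor of $\Omega(d)$ on geometric average, and by (b) the factor is never more than $O(d)$. Hence the conjecture can hold only rarely.

Several tools come from earlier work. Recursive splitting of a region is used in [1, 2, 4], and waking a dense region first in order to send its robots elsewhere is used in [2, 4]. We round a linear program at a vertex, as in [8]. Comparing neighboring dimensions by averaging and projection is familiar from sphere packing; see [7].

**Conventions.** The letters $c,C$ denote positive absolute constants that may change from line to line. The dimension $d$ exceeds a suitable absolute constant. In Sections 3 to 6.1, $d$ is fixed and $\varepsilon\to0$, and the symbols $O,o,\Omega,\omega$ may depend on $d$. We put $M=\varepsilon^{-d/2}$.

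We use the standard volume bounds on $\mathbb S^d$. For $r\le\rho$, a cap of radius $\rho$ has at most $(C\rho/r)^d$ points at mutual distance at least $r$, so that many balls of radius $r$ cover it. If $\rho\le2$, at least $(c\rho/r)^d$ such balls are needed. For unit vectors we have $|x-y|^2=4-|x+y|^2$, and hence
$$2-\tfrac14|x+y|^2-O(|x+y|^4)\ \le\ |x-y|\ \le\ 2-\tfrac14|x+y|^2. \tag{1}$$

## 3 FTP near the boundary of the unit $l_2$-ball

We need three lemmas. The first is a wake-up strategy, the second describes fast schedules, and the third is an example.

**Lemma 3.** *Suppose that a ball of radius $r$ in $\mathbb R^{d+1}$ contains an awake robot and a set $P$ of asleep robots.*

*(a) $P$ can be woken in time $15dr$ without leaving the ball.*

*(b) If $P$ is a disjoint union of groups, each with $2^q$ robots and diameter at most $2\delta$, where $1\le q\le d$, then $P$ can be woken in time $Cd(r/q+q\delta)$.*

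*Proof.* Let $m=d+1$. A ball is covered by $5^m\le2^{3m}$ balls of half its radius. So there are partitions $\mathcal P_0=\{P\},\mathcal P_1,\dots$ such that each part of $\mathcal P_i$ splits into at most two parts of $\mathcal P_{i+1}$ and lies in a ball of radius $r_i=2^{-\lfloor i/(3m)\rfloor}r$.

(a) A robot in charge of a part wakes any asleep robot in it, and stops if there is none. The two robots then take charge of the two subparts. Every branch has length at most $2r+\sum_i2r_i=2r+12mr\le15dr$.

(b) Choose a leader in each group and build the partitions on the leaders. A robot in charge of a part of $\mathcal P_i$ walks to an asleep leader in it and wakes that group by doubling, in time at most $2q\delta$. The robots of the group then take charge of the at most $2^q$ subparts in $\mathcal P_{i+q}$.

After $3m$ rounds, the groups of each part lie in a ball of radius $2^{-q}r+2\delta$. The robot in charge walks there and applies (a). Along a branch, the walks take at most $2r+4r(3m/q+1)+6m\delta$, the doubling takes at most $6mq\delta$, and the last step takes at most $15d(2^{-q}r+2\delta)$. ∎

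A *job* $J$ is a rooted tree on a set of robots in which every node has at most two children. We write $z_J$ for its root and $\operatorname{ht}(J)$ for its weighted depth. For a unit vector $a$, define
$$\tau_a(J)=\tfrac14|a+z_J|^2-\operatorname{ht}(J).$$
Suppose that $a$ is woken first, $x$ is near $a$, and $J$ is near $-a$. By (1), a branch through $a$ and $x$ completes $J$ at about time $3+|a-x|-\tau_a(J)$. The next lemma says that all fast schedules work this way.

**Lemma 4.** *Fix $m\ge2$ and let $0\le h,\eta\le\varepsilon$. Let $A$ be a finite multiset on $\mathbb S^{m-1}$, and let $B$ be a set in the shell $1-h\le|y|\le1$. Suppose that the points of $B$ are at distance $\Omega(\varepsilon)$ from each other and $\omega(\varepsilon)$ from $A$.*

*For each $n$ with $\varepsilon^{-m}\le n\le|A|$, there is an instance $Y$ of exactly $n$ robots, each in $B$ or on the sphere, with the following property. If $Y$ has makespan at most $3+\eta$, then there is $a\in A$ such that every $W\subseteq B$ within distance $O(\sqrt\varepsilon)$ of $-a$ is covered by disjoint jobs in $B$, where:*

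- *each job meets $W$ and has height $O(\varepsilon)$;*
- *each job $J$ is assigned to a robot $x_J\in A$, no robot receives more than two jobs, and*
$$|a-x_J|\le\eta+h+\tau_a(J)+o(\varepsilon). \tag{2}$$

*Proof.* Let $F$ be a maximal set of points of the sphere at distance at least $\varepsilon^{3/4}$ from each other and from $A\cup B$. Take $B$, $F$ and a maximal $\varepsilon$-separated subset of $A$. These are $O(\varepsilon^{1-m})$ robots. Add further robots of $A$ until there are $n$, and call the result $Y$. Every point of the sphere is within $2\varepsilon^{3/4}$ of $Y$.

Consider a wake-up tree of depth at most $3+\eta$, and let $a$ be the first robot woken. Let $W\subseteq Y$ lie within $O(\sqrt\varepsilon)$ of $-a$. The path from $a$ to a robot of $W$ has length at most $2+2\varepsilon$. Each node $z$ on it therefore satisfies
$$|z-a|+|z+a|\le2+O(\sqrt\varepsilon),\qquad |z-a|^2+|z+a|^2=2|z|^2+2|a|^2\ge4-8\varepsilon.$$
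It follows that $|z-a|\,|z+a|=O(\sqrt\varepsilon)$, so $z$ is within $O(\sqrt\varepsilon)$ of $a$ or of $-a$. By (1), an edge between these two neighborhoods has length $2-O(\varepsilon)$. Hence the path has exactly one such *crossing* edge, and its other edges have total length $O(\varepsilon)$.

In the union of these paths, the subtrees below the crossing edges are disjoint jobs. They cover $W$, each meets $W$, and each has height $O(\varepsilon)$. Let $x_J$ be the parent of $z_J$. Then $|a-x_J|=O(\varepsilon)$, and no robot is the parent of more than two jobs.

Suppose that $a\notin A$. Only $O(1)$ robots lie within $O(\varepsilon)$ of $a$, so there are $O(1)$ jobs. Take for $W$ all robots within $2\sqrt\varepsilon$ of $-a$. Then a cap of radius $\sqrt\varepsilon$ is covered by $O(1)$ balls of radius $O(\varepsilon^{3/4})$, which is impossible.

Thus $a\in A$. For $W\subseteq B$, the separation of $A$, $B$ and $F$ gives $x_J\in A$ and $J\subseteq B$. Finally,
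$$1+|a-x_J|+|x_J-z_J|+\operatorname{ht}(J)\le3+\eta .$$
Applying (1) to $x_J$ and $z_J/|z_J|$ gives $|x_J-z_J|\ge2-h-\frac14|a+z_J|^2-o(\varepsilon)$. This proves (2). ∎

**Lemma 5.** *There is an absolute constant $c_0>0$ such that $N_{d+1}(\varepsilon)\ge(c_0d)^d\varepsilon^{-3d/2}$ for small $\varepsilon$.*

*Proof.* On $\mathbb S^d$, let $B$ be a maximal $(\varepsilon/d)$-separated subset of $\{x_1\le0\}$. Let $A$ have $\nu$ robots at each point of a maximal $3\varepsilon$-separated subset of $\{x_1\ge1/2\}$. Apply Lemma 4 with $h=0$, $\eta=\varepsilon$ and $n=|A|$, and suppose that the makespan is at most $3+\varepsilon$.

Let $W$ consist of the points of $B$ within $\sqrt\varepsilon$ of $-a$, so that $|W|\ge(cd)^dM$. By (2), $|a-x_J|+\operatorname{ht}(J)\le2\varepsilon$. Thus each $x_J$ has the same position as $a$, and each job has fewer than $2^{2d+1}$ nodes. Hence $|W|\le2^{2d+2}\nu$.

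This is a contradiction for $\nu=\lfloor(cd)^dM/2^{2d+3}\rfloor$. Since $|A|\ge(c/\varepsilon)^d\nu$, the lemma follows. ∎

## 4 Prices for robots on the boundary

A subset of a slow instance need not be slow. We therefore extract a certificate of slowness that can be averaged over subsets. For a possible first robot $a$, it puts a price on each robot near $a$, so that waking the region near $-a$ costs at least half of their total price.

Let $\varepsilon'=(1-33/d)\varepsilon$. A *plan* for a set $S$ of robots is a partition of $S$ into jobs with $\varepsilon'+\tau_a(J)\ge0$. Given a nonincreasing function $p_a:[0,\infty)\to[0,\infty)$, the *price* of a job $J$ is $p_a(\varepsilon'+\tau_a(J))$. Let $\operatorname{cost}_a(S)$ be the least total price of a plan for $S$.

The cost is subadditive over disjoint unions. Using one-node jobs gives
$$\operatorname{cost}_a(S)\le|S|\,p_a(\varepsilon/4). \tag{3}$$

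**Lemma 6.** *There are absolute constants $\kappa\in(0,1)$ and $Q,\Lambda\in\mathbb N$, with $\Lambda\ge4$, for which the following holds. Put $\delta=\kappa\varepsilon/d$. Let $X$ be an instance on $\mathbb S^d$ with makespan greater than $3+\varepsilon$ and $|X|\ge(c_0d)^d\varepsilon^{-3d/2}$. Then there are:*

- *subsets of $X$, called cells, with diameter $O(\varepsilon^{3/4})$ and mutual distance at least $2\varepsilon^{7/8}$;*
- *a coloring of the robots in the cells with $Q$ colors, such that robots of the same color are at least $\delta$ apart;*
- *at least $|X|/2$ robots $a\in X$, called good, each with a nonincreasing function $p_a\ge0$.*

*For each good $a$, the family $\mathcal C(a)$ of cells that have a point within $\Lambda\sqrt\varepsilon$ of $-a$ satisfies*
$$\sum_{K\in\mathcal C(a)}\operatorname{cost}_a(K)=1,\qquad\sum_{x\in X}p_a(|a-x|)\le2,\qquad p_a(0)\le2\varepsilon,\qquad p_a(\varepsilon/4)\le\frac2M. \tag{4}$$

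*Proof.* We choose absolute constants in the order $c_1,\Lambda,R,q,\kappa$, and set $Q=2^q$.

**Cells.** While some remaining robot has $Q$ remaining robots within distance $\delta$, counting itself, remove $Q$ such robots as a *group*. The robots that are left can be colored greedily with $Q$ colors as required.

Take a randomly shifted cubic grid of side $\varepsilon^{3/4}$ in $\mathbb R^{d+1}$. Call a colored robot *marginal* if it is within $\varepsilon^{7/8}$ of a grid hyperplane. The other colored robots in each cube form a cell. A cell has $O(\varepsilon^{-d/4})=o(M)$ robots.

**Good robots.** Let $\mu=(c_1d)^dM$, which is at least $8M$ because $d$ is large. Call $a\in X$ good if:

1. at least $\mu$ robots lie within $\varepsilon/4$ of $a$;
2. at least $1/\varepsilon$ robots lie within $\varepsilon/d^2$ of $a$;
3. at most $M$ marginal robots lie within $\Lambda\sqrt\varepsilon$ of $-a$.

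Partition the sphere into $(C/\varepsilon)^d$ sets of diameter at most $\varepsilon/4$. This shows that at most $(C/\varepsilon)^d\mu$ robots violate condition 1, which is at most $|X|/4$ for small $c_1$. In the same way, $O(\varepsilon^{-d-1})=o(|X|)$ robots violate condition 2.

There are $O(M)$ colored robots within $\Lambda\sqrt\varepsilon$ of $-a$, and each is marginal with probability $o(1)$. By Markov's inequality, we can fix a shift for which $o(|X|)$ robots violate condition 3. So at least half of the robots are good. Fix a good robot $a$.

**The start of a schedule.** Go to $a$ and wake the robots within $\varepsilon/d^2$ of it by Lemma 3(a). Partition the other robots within $(\Lambda^2+1)\varepsilon$ of $a$ into $O(1)$ sets, each contained in a ball of radius $\varepsilon/d^2$. By condition 2, we can send one robot to each set and apply Lemma 3(a) again. Every robot $x$ within $(\Lambda^2+1)\varepsilon$ of $a$ is then awake and back at its own position by time
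$$1+|a-x|+31\varepsilon/d. \tag{5}$$

By (1) and the triangle inequality, a robot within $\varepsilon/4$ of $a$ can next reach any $y\in\mathbb S^d$ by time $3+\frac34\varepsilon-\frac14|a+y|^2$. Call a set of asleep robots an *errand* if any one such robot can have it woken by time $3+\varepsilon$. The remaining robots outside the cells of $\mathcal C(a)$ split into at most $3\mu/8$ errands, as follows.

- *Groups with a point within $\Lambda\sqrt\varepsilon$ of $-a$.* If $4\kappa\le R$, they can be distributed whole among $(C\Lambda d/R)^dM$ balls of radius $R\varepsilon/d$. This number is at most $\mu/8$ for large $R$. By Lemma 3(b), each ball takes time $C(R/q+q\kappa)\varepsilon$. This is at most $\varepsilon/4$ once $q$ is large and then $\kappa$ is small.
- *Marginal robots within $\Lambda\sqrt\varepsilon$ of $-a$.* Each is an errand by itself, and there are at most $M\le\mu/8$ of them.
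- *All other robots.* For $\rho=2^j\Lambda\sqrt\varepsilon<2$ with $j\ge0$, cover those with $\rho<|a+y|\le2\rho$ by $(Cd/\rho)^d$ balls of radius $\rho^2/(60d)$. Each ball takes time at most $\rho^2/4$, so it gives an errand. There are at most $2(Cd/\Lambda)^dM$ balls in all, which is at most $\mu/8$ for large $\Lambda$.

**The cells of $\mathcal C(a)$.** The *level* of a number $s\ge0$ is $\lfloor sd/\varepsilon\rfloor$. The level of a robot $x$ is that of $|a-x|$, and the level of a job $J$ is that of $\varepsilon'+\tau_a(J)$. Jobs in these cells have level at most $\Lambda^2d$. By (1) and (5), a robot whose level is at most that of a job completes it by time
$$3+\varepsilon'+32\varepsilon/d+o(\varepsilon)\le3+\varepsilon.$$

For $0\le j\le\Lambda^2d$, let $n_j$ be the number of robots of level at most $j$. For a plan $P$, let $v_j(P)$ be the number of its jobs of level at most $j$. We claim that there are no weights $t_{K,P}\ge0$, indexed by the cells $K\in\mathcal C(a)$ and their plans $P$, with
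$$\sum_Pt_{K,P}=1\ \text{ for all }K,\qquad\sum_{K,P}t_{K,P}\,v_j(P)\le n_j/2\ \text{ for all }j.$$

Otherwise, take a vertex of this polytope. It has at most $|\mathcal C(a)|+\Lambda^2d+1$ positive coordinates, so all but at most $\Lambda^2d+1$ cells use a single plan. Make each of the $o(M)$ robots of the exceptional cells an errand. There are now at most $\mu/2$ errands, and at most $n_j/2$ jobs of level at most $j$.

The sets of robots eligible for these tasks are balls about $a$, so they are nested. In any one of these balls, the jobs restricted to it need at most half of its robots. By condition 1, the same is true of the errands. Hall's theorem gives every task its own robot. The makespan is then at most $3+\varepsilon$, a contradiction.

By the claim and the separation theorem, there are $\lambda_j\ge0$ with
$$\sum_{K\in\mathcal C(a)}\min_P\sum_j\lambda_jv_j(P)>\frac12\sum_j\lambda_jn_j.$$
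Scale them so that the left side is $1$, and put $p_a(s)=\sum_{j\ge\lfloor sd/\varepsilon\rfloor}\lambda_j$. The left side equals $\sum_K\operatorname{cost}_a(K)$, and $\sum_j\lambda_jn_j=\sum_xp_a(|a-x|)$. This gives the first two statements in (4). The last two follow from the second, using conditions 2 and 1. ∎

**Corollary 7.** $N_{d+1}(\varepsilon)=O(\varepsilon^{-3d/2})$.

*Proof.* Let $X$ be as in Lemma 6 and let $a$ be good. The cells of $\mathcal C(a)$ hold $O(M)$ robots, so $p_a(\varepsilon/4)=\Omega(1/M)$ by (3) and (4). By (4) again, only $O(M)$ robots lie within $\varepsilon/4$ of $a$. Hence there are $O(M\varepsilon^{-d})$ good robots. ∎

## 5 From the sphere in $\mathbb R^{d+1}$ to the ball in $\mathbb R^d$

We now prove Theorem 2. Let $X$ be an instance on $\mathbb S^d$ with $N_{d+1}(\varepsilon)$ robots and makespan greater than $3+\varepsilon$. By Lemma 5, we may apply Lemma 6 to it.

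### 5.1 Mapping

We treat the two parts of the theorem together. Put
$$h=\delta\ \text{ for part (a)},\qquad h=\delta/\sqrt d\ \text{ for part (b)}.$$
Let $H$ be a multiple of $h$ between $20\Lambda\sqrt{\varepsilon/d}$ and $21\Lambda\sqrt{\varepsilon/d}$, and let $w=\varepsilon/\sqrt d$.

For a unit vector $u$, let $\pi$ be the orthogonal projection onto $u^\perp\cong\mathbb R^d$, and write $y^*=\pi(y)/|\pi(y)|$. For $y\in\mathbb S^d\setminus\{\pm u\}$ we have
$$|y^*-\pi(y)|\le(u\cdot y)^2. \tag{6}$$

The *band* is the part of $\mathbb S^d$ where $-H\le u\cdot y<H$. Divide it into $2H/h$ *slices* of the form $t\le u\cdot y<t+h$. We map a point of such a slice to
$$\hat y=\big(1-(u\cdot y-t)\big)\,y^*\ \text{ for part (a)},\qquad\hat y=y^*\ \text{ for part (b)}.$$
In part (a), the thickness of the slice becomes depth inside the ball. In part (b) it is discarded, which is why the slice must be thinner.

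**Lemma 8.** *If $y,y'$ lie in one slice and $|y-y'|\ge\delta$, then $|y-y'|\le(1+2/d)\,|\hat y-\hat y'|$.*

*Proof.* Let $\Delta=u\cdot(y-y')$, $\rho=|\pi(y)|$ and $\rho'=|\pi(y')|$. In the band, $|\rho-\rho'|=O(H|\Delta|)$. Therefore
$$|y-y'|^2=\Delta^2+(\rho-\rho')^2+\rho\rho'|y^*-y'^*|^2\le(1+o(1))\Delta^2+|y^*-y'^*|^2.$$
In part (a), $|\hat y-\hat y'|^2=\Delta^2+|\hat y||\hat y'|\,|y^*-y'^*|^2\ge(1-o(1))|y-y'|^2$. In part (b), $\Delta^2\le|y-y'|^2/d$, so $|\hat y-\hat y'|^2\ge(1-2/d)|y-y'|^2$. ∎

### 5.2 Our construction

Let $\theta=h/(4HQ)$. We make the following random choices.

- Choose $u$ uniformly on $\mathbb S^d$. Then choose a randomly shifted cubic grid of side $\varepsilon^{2/3}$ in $u^\perp$. A *column* consists of the points $y$ whose image $y^*$ lies in a given cube. Call $y$ *safe* if $y^*$ is at distance at least $\varepsilon^{7/8}$ from every grid hyperplane.
- Independently for each column, toss a fair coin to make it a *source column* or a *target column*. A target column also picks a slice and a color uniformly. Thus a column picks any given slice and color with probability $\theta$.
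- Let $B$ consist of the safe robots in cells that lie in a target column and have the slice and color it picked.
- Independently of all this, sample each good robot with probability $\theta/2000$. Let $A_1$ be the sample.

For robots $a$ and $x$, let $b(a,x)=|a-x|-|\pi(a-x)|$ be the distance lost in the projection. For $x\ne a$ in position, we have
$$b(a,x)\le\frac{(u\cdot(a-x))^2}{|a-x|}. \tag{7}$$
Put $g(a,x)=2^{b(a,x)/\delta}$ if $|a-x|<\kappa\varepsilon/8$, and $g(a,x)=1$ otherwise.

Let $A$ consist of the robots $a\in A_1$ that are safe, lie in a source column, have $|u\cdot a|\le w$, and satisfy
$$\sum_{K\in\mathcal C(a)}\operatorname{cost}_a(K\cap B)\ >\ 8\sum_{x\in A_1}g(a,x)\,p_a(|a-x|). \tag{8}$$

**Lemma 9.** $\mathbb E|A|\ge c\,\varepsilon\theta|X|$.

*Proof.* Fix a good robot $a$. The event $|u\cdot a|\le w$ has probability at least $cw\sqrt d=c\varepsilon$. Condition on this event and on $a\in A_1$. It suffices to show that $a\in A$ with conditional probability at least $1/3$.

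Write $u=(u\cdot a)a+\sqrt{1-(u\cdot a)^2}\,v$. The vector $v$ is uniform on the unit sphere of the $d$-dimensional space $a^\perp$.

**The left side of (8).** Call a cell *intact* if its robots are all safe, lie in one column, and lie in the band. Let $K\in\mathcal C(a)$, and choose $y\in K$ with $|y+a|\le\Lambda\sqrt\varepsilon$. Then $\mathbb E(v\cdot y)^2\le\Lambda^2\varepsilon/d$, so $|v\cdot y|<H/2$ with probability at least $0.99$.

In that case $K$ lies in the band, since $w+\operatorname{diam}K=o(H)$. Its image under $y\mapsto y^*$ has diameter $O(\varepsilon^{3/4})$, so the grid leaves it intact with probability $1-o(1)$. Thus each cell is intact with probability at least $0.98$. By (4) and Markov's inequality, with probability at least $0.96$ the intact cells of $\mathcal C(a)$ have total cost at least $1/2$.

Fix such a choice of $u$ and the grid. Let $Z$ be the sum of $\operatorname{cost}_a(K\cap B)$ over the intact cells of $\mathcal C(a)$. Slices and colors partition each intact cell, so subadditivity gives $\mathbb EZ\ge\theta/2=\Omega(\sqrt\varepsilon)$.

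Different columns contribute to $Z$ independently. The part of $B$ in one column is $\delta$-separated and has diameter $O(\varepsilon^{2/3})$, so it has $O(\varepsilon^{-d/3})$ robots. By (3) and (4), one column contributes $O(\varepsilon^{d/6})$. Hence
$$\operatorname{Var}Z=O(\varepsilon^{d/6})\,\mathbb EZ=o\big((\mathbb EZ)^2\big).$$
By Chebyshev's inequality, the left side of (8) is at least $\theta/4$ with overall probability at least $0.95$.

**The right side of (8).** Suppose that $0<s=|a-x|<\kappa\varepsilon/8$, and let $\chi=v\cdot(x-a)/s$. Since $a\cdot(x-a)=-s^2/2$, we have $|u\cdot(x-a)|\le s|\chi|+ws^2/2$. So (7) gives $b(a,x)/\delta\le d\chi^2/4+o(1)$.

The even moments of $\sqrt d\,\chi$ are at most those of a standard Gaussian. Hence $\mathbb E\exp(d\chi^2/4)\le\sqrt2$, and $\mathbb E\,g(a,x)\le2$ for every $x$.

By (4), the right side of (8) has expectation at most
$$8\big(p_a(0)+4\theta/2000\big)\le\theta/50.$$
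It is therefore less than $\theta/4$ with probability at least $0.92$.

Finally, $a$ is safe and in a source column with probability $1/2-o(1)$. Altogether $a\in A$ with probability at least $1/2-0.05-0.08-o(1)>1/3$. ∎

### 5.3 The makespan of the new instance

Fix an outcome with $|A|\ge c\varepsilon\theta|X|$. By the choice of $h$ and $H$,
$$|A|\ge c\,d^{-1/2}\varepsilon^{3/2}|X|\ \text{ in part (a)},\qquad|A|\ge c\,d^{-1}\varepsilon^{3/2}|X|\ \text{ in part (b)}.$$

Move each $x\in A$ to $x^*$ and each $y\in B$ to $\hat y$. Images from different columns are at distance $\omega(\varepsilon)$. Within a target column, Lemma 8 shows that the images are $\Omega(\varepsilon)$-separated, and that images from different cells are at distance $\omega(\varepsilon)$.

We can thus apply Lemma 4 to the images, with $m=d$, any $n$ between $\varepsilon^{-d}$ and $|A|$, and
$$\eta=\varepsilon'-(2\Lambda^2+3+32/\kappa)\,\varepsilon/d=(1-C/d)\varepsilon.$$
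The resulting instance lies in the unit ball of $\mathbb R^d$. In part (b) it lies on the sphere.

Suppose that its makespan is at most $3+\eta$. Let $a^*$ be the robot given by Lemma 4, and let $W$ be the image of $\bigcup_{K\in\mathcal C(a)}(K\cap B)$. By (6), $|a^*+\hat y|\le|a+y|+O(\varepsilon)$ for $y\in B$. In particular, $W$ lies within $O(\sqrt\varepsilon)$ of $-a^*$.

Each job $\hat J$ from Lemma 4 meets $W$ and has height $O(\varepsilon)$, so it lies in the image of a single set $K\cap B$. The preimages $J$ therefore partition these sets into jobs.

Let $\hat J$ be assigned to $x^*$, and write $s=|a-x|$ and $b=b(a,x)$. By (2), $\operatorname{ht}(\hat J)\le\Lambda^2\varepsilon$. Lemma 8 then gives $\operatorname{ht}(J)\le\operatorname{ht}(\hat J)+2\Lambda^2\varepsilon/d$. By (6), $|a^*-x^*|=s-b+o(\varepsilon)$. Substituting these into (2) and using $h\le\varepsilon/d$, we obtain
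$$\varepsilon'+\tau_a(J)\ge s-b+(1+32/\kappa)\,\varepsilon/d. \tag{9}$$

We claim that the robots of $J$ have a plan of price at most $4g(a,x)p_a(s)$.

**Case 1: $s\ge\kappa\varepsilon/8$.** By (7), $b\le4w^2/s\le32\varepsilon/(\kappa d)$. So (9) gives $\varepsilon'+\tau_a(J)\ge s$, and $J$ itself has price at most $p_a(s)$.

**Case 2: $s<\kappa\varepsilon/8$.** Let $i=\lceil b/\delta\rceil$. Make a one-node job of each node that is fewer than $i$ edges below the root of $J$. Each has price at most $p_a(\varepsilon')\le p_a(s)$.

Make a job of each subtree $J'$ rooted exactly $i$ edges below the root. Every edge has length at least $\delta$, so $\operatorname{ht}(J')\le\operatorname{ht}(J)-b$. The two roots are $O(\varepsilon)$ apart, so $\tau_a(J')\ge\tau_a(J)+b-o(\varepsilon)$. By (9), $J'$ also has price at most $p_a(s)$. There are fewer than $2^{i+1}\le4g(a,x)$ jobs in all, which proves the claim.

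Each $x\in A\subseteq A_1$ receives at most two jobs. Summing the claim over the jobs gives
$$\sum_{K\in\mathcal C(a)}\operatorname{cost}_a(K\cap B)\le8\sum_{x\in A_1}g(a,x)\,p_a(|a-x|).$$
This contradicts (8), and Theorem 2 follows. ∎

## 6 The worst case is not on the boundary in almost all dimensions

Define
$$L_d=\limsup_{\varepsilon\to0}\ \varepsilon^{3(d-1)/2}N_d(\varepsilon).$$
By Lemma 5 and Corollary 7, for all large $d$,
$$(c_0d)^d\le L_{d+1}<\infty. \tag{10}$$

### 6.1 Changing the scale

To treat every large $n$, we show that a hard instance at one scale gives hard instances at all much smaller scales.

**Lemma 10.** *For all small $\varepsilon$, $N_{d+1}(\varepsilon)\ge c\,L_{d+1}\,\varepsilon^{-3d/2}$.*

*Proof.* We show that for small $\varepsilon$ and every $\sigma\in(0,\varepsilon]$,
$$N_{d+1}\big((1-34/d)\sigma^2\varepsilon\big)\ge c\,\sigma^{-3d}N_{d+1}(\varepsilon). \tag{11}$$
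The lemma follows by fixing a small $\varepsilon$ with $\varepsilon^{3d/2}N_{d+1}(\varepsilon)\ge L_{d+1}/2$ and letting $\sigma$ vary, since $(1-34/d)^{3d/2}\ge c$. All estimates below are uniform in $\sigma$.

Take $X$ as in Section 5, and let $\rho=\varepsilon^{1/4}$. A *patch of side $\rho$* at $e\in\mathbb S^d$ consists of the points near $e$ whose projection lies in a given centered cube of side $\rho$ in $e^\perp$. Its area is at least $\rho^d$. By averaging over rotations, some patch contains a set $G$ of at least $\rho^d|X|/(2|\mathbb S^d|)$ good robots, where $|\mathbb S^d|$ is the area of the sphere.

The *coordinate* of a point $x$ near $e$ is its projection onto $e^\perp\cong\mathbb R^d$. The coordinate of a point $y$ near $-e$ is the projection of $-y$. Within distance $o(1)$ of $\pm e$, distances between coordinates equal $|x-x'|$, $|y-y'|$ and $|x+y|$, respectively, up to factors $1+o(1)$.

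Let $\ell=\varepsilon^{2/3}$. For $j\in\mathbb Z^d$, define the *window* $U_j=\sigma\ell j+[0,\ell]^d$. Its *type* is $j_1\bmod(Q+1)$, and its *core* consists of its points at distance at least $\varepsilon^{7/8}$ from its boundary. A set of diameter $O(\varepsilon^{3/4})$ lies in the cores of at least
$$T=\frac{\sigma^{-d}}{2(Q+1)}$$
windows of each type. The maps
$$\varphi_j(\xi)=\sigma^2\ell j+\sigma^2(\xi-\sigma\ell j)$$
send the windows to cubes with disjoint interiors. On $U_j$, the map $\varphi_j$ multiplies distances by $\sigma^2$, and $\varphi_j(\xi)=\sigma\xi+o(\sigma\sqrt\varepsilon)$.

We build a *block* of new robots on $\mathbb S^d$ as follows.

- For each window $U_j$ of type $0$, and each robot of $G$ with coordinate $\xi$ in its core, put $\nu=\lfloor T/5\rfloor$ *sources* at the point near $e$ with coordinate $\varphi_j(\xi)$.
- For each window $U_j$ of type $i\ge1$, consider the cells in $\bigcup_{a\in G}\mathcal C(a)$ whose coordinates all lie in its core. For each of their robots of color $i$, with coordinate $\xi$, put one *target* at the point near $-e$ with coordinate $\varphi_j(\xi)$.

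The block lies in a patch of side $(1+o(1))\sigma\rho$ and in the antipodal patch. Small patches can be packed into a hemisphere with density $1-o(1)$, by using a cubic grid in each of many nearly flat regions. So we can place at least $|\mathbb S^d|/(3(\sigma\rho)^d)$ rotated copies of the block at mutual distance $\omega(\sigma^2\varepsilon)$.

Let $A$ be the set of all sources and $B$ the set of all targets. Then
$$|A|\ge\tfrac16\,\sigma^{-d}\,T\nu\,|X|\ge c\,\sigma^{-3d}|X|.$$
The targets are $\Omega(\sigma^2\varepsilon)$-separated. Robots from different windows, and targets from different cells, are at distance $\omega(\sigma^2\varepsilon)$.

Apply Lemma 4 at scale $\sigma^2\varepsilon$, with $h=0$, $n=|A|$ and $\eta=\sigma^2(\varepsilon'-\varepsilon/d)$. Suppose that the makespan is at most $3+\eta$. The robot given by the lemma is a copy of some $a\in G$. Let $W$ consist of all copies, in the same block, of robots from the cells of $\mathcal C(a)$.

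Each job is a copy of a job $J$ within one color class of one such cell. It is assigned to a copy of some $x\in G$ from the same window as our copy of $a$. Dividing (2) by $\sigma^2$ gives $|a-x|\le\varepsilon'+\tau_a(J)$. So $J$ has price at most $p_a(|a-x|)$. By (4), the total price of the jobs is at most $4\nu<T$.

On the other hand, $W$ contains at least $T$ copies of every color class of every cell of $\mathcal C(a)$, and the jobs give a plan for each copy. By subadditivity and (4), their total price is at least $T$. This contradiction proves (11). ∎

### 6.2 Proof of Theorem 1

Let $d$ be large and put $k=3(d-1)/2$. Combine Theorem 2 with Lemma 10, choosing $\varepsilon$ so that $n$ equals the resulting upper limit on the number of robots. Since $k>d$, the condition $n\ge\varepsilon^{-d}$ holds for large $n$. We find that $\beta_n(d)>3$ for large $n$. Since $(1-C/d)^k\ge c$, we also get an absolute constant $c_2>0$ with
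$$\liminf_{n\to\infty}n\big(\gamma_n(d)-3\big)^k\ge\frac{c_2L_{d+1}}{\sqrt d},\qquad\liminf_{n\to\infty}n\big(\beta_n(d)-3\big)^k\ge\frac{c_2L_{d+1}}d. \tag{12}$$

For an upper bound, let $L'>L_d$ and $\varepsilon=(L'/n)^{1/k}$. For large $n$ we have $n>N_d(\varepsilon)$, and so $\beta_n(d)\le3+\varepsilon$. Hence
$$\limsup_{n\to\infty}n\big(\beta_n(d)-3\big)^k\le L_d. \tag{13}$$

Put $r_d=c_2L_{d+1}/(dL_d)$. By (10), (12) and (13), we have $0<r_d\le1$ for all $d\ge d_0$, where $d_0$ is an absolute constant. By (10), for $D\ge d_0$,
$$\prod_{d=d_0}^Dr_d=c_2^{\,D-d_0+1}\,\frac{(d_0-1)!\,L_{D+1}}{D!\,L_{d_0}}\ge c^D.$$
Thus $\sum_{d=d_0}^D\ln(1/r_d)\le CD$, and every term of this sum is nonnegative.

Call $d$ *exceptional* if $d<d_0$ or $r_d\sqrt d<2d^\alpha$. For large $D$, an exceptional $d$ between $\sqrt D$ and $D$ contributes at least $\frac12(\frac12-\alpha)\ln D-\ln2$ to the sum. So there are $O_\alpha(D/\log D)$ exceptional dimensions up to $D$.

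Let $d$ be any other dimension. The first limit in (12) is at least $r_d\sqrt d\,L_d\ge2d^\alpha L_d$. Together with (13), this shows that for all large $n$ and all $n'\ge n$,
$$n'\big(\gamma_{n'}(d)-3\big)^k>d^\alpha\,n\big(\beta_n(d)-3\big)^k.$$
For $n'\le d^\alpha n$, it follows that $\gamma_{n'}(d)>\beta_n(d)$. For $n'=n$, it follows that
$$\frac{\gamma_n(d)-3}{\beta_n(d)-3}>d^{\alpha/k}\ge1+\frac{2\alpha\ln d}{3d}.$$
This completes the proof of Theorem 1. ∎
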